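# One Convex Function Suffices: A Short Proof of the Learn then Test Concentration Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the concentration theorems for self-normalized empirical processes in the *Learn then Test* paper of Angelopoulos, Bates, Candès, Jordan and Lei. All four of their inequalities, with the printed constants, follow from one stronger bound. The proof applies Jensen's inequality to a single convex function and treats both tails and all ghost-sample sizes together. The only other probabilistic inequalities it uses are Markov's and Cantelli's.

## 1 Introduction

A predictor that is tuned on calibration data needs a guarantee that survives the tuning. Angelopoulos et al. [1] obtain such guarantees in two ways: by multiple testing (their Theorem 1) and by uniform concentration (their Theorems F.1 and F.2).

They call Theorem 1 their main result. It follows directly from the definition of family-wise error control. We include its two-sentence proof, but we cannot simplify that proof and do not claim to.

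The other two theorems are the ones with substantial proofs, and they are our subject. The argument in [1] has a separate symmetrization for each tail. It also uses Bernstein's inequality with and without replacement, and the sharp Rademacher tail bounds of Bentkus–Dzindzalieta and Pinelis. We replace these with one moment bound and one convexity check, both proved here.

### 1.1 Formalizing the goal

We first record the testing result.

**Theorem 1** ([1, Theorem 1]). *For each $\lambda$ in a finite set, take a valid p-value for the null hypothesis $R(\lambda)>\alpha$. Let $\widehat\Lambda$ be the set rejected by a procedure that controls the family-wise error rate at level $\delta$. Then, with probability at least $1-\delta$, every $\lambda\in\widehat\Lambda$ satisfies $R(\lambda)\le\alpha$.*

For the concentration results, let $Z_1,Z_2,\dots$ be i.i.d., and let $S(\lambda;\cdot)$, $\lambda\in\Lambda$, be functions with values in $[0,1]$. Write

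$$
\hat s_n(\lambda)=\frac1n\sum_{i=1}^nS(\lambda;Z_i),\qquad s(\lambda)=\mathbb E\,S(\lambda;Z_1).
$$

Let $\Delta(N)$ be the largest number of distinct vectors $(S(\lambda;z_1),\dots,S(\lambda;z_N))$, $\lambda\in\Lambda$, over all choices of $z_1,\dots,z_N$. As in [1], suprema over $\Lambda$ are taken to be measurable. For $t>0$ and $\eta\ge0$, define

$$
P_+=\mathbb P\left(\sup_\lambda\frac{\hat s_n(\lambda)-s(\lambda)}{\sqrt{\hat s_n(\lambda)+\eta}}\ge t\right),\qquad
P_-=\mathbb P\left(\sup_\lambda\frac{s(\lambda)-\hat s_n(\lambda)}{\sqrt{s(\lambda)+\eta}}\ge t\right).
$$

A ratio with zero denominator has a nonpositive numerator, and we read it as $-\infty$.

The bounds of [1] involve the functions

$$
\begin{aligned}
g_1(t;m,\gamma,\kappa)&=\max\left\{\frac{mt^2}{2}\,\frac{\gamma^2}{1+\gamma^2t^2/(36\kappa)},\ \log\frac{mt^2\gamma^2}{(\sqrt{1+\kappa}-\sqrt\kappa)^2}\right\},\\
g_2(t;n,m,\gamma,\kappa)&=\frac{nt^2}{2}\left(\frac m{n+m}\right)^2\frac{(1-\gamma)^2}{1+(1-\gamma)^2t^2/(36\kappa)},\\
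\tilde g(z)&=\min\left\{c_1\bar\Phi(z),\ \bar\Phi(z)+\frac{c_2\,e^{-z^2/2}}{9+z^2},\ e^{-z^2/2}\right\}.
\end{aligned}
$$

Here $\bar\Phi=1-\Phi$ is the standard normal tail, $c_1=1/(4\bar\Phi(\sqrt2))\approx3.178$, and $c_2=5\sqrt e\,(2\Phi(1)-1)\approx5.628$. Values at $\kappa=0$ are limits. Finally, set

$$
\kappa^+=\eta+\frac{t^2}2+t\sqrt{\frac{t^2}4+\eta},\qquad \kappa^-=\eta+\frac{n+\gamma m}{n+m}\sqrt{\kappa^+}.
$$

Our goal is the following statement, in which a bound with zero denominator is $+\infty$.

**Theorem 2** ([1, Theorems F.1 and F.2]). *For all $t>0$, $\eta\ge0$, $\gamma\in(0,1)$ and integers $m\ge1$,*

$$
P_+\le\frac{\Delta(n+m)\,e^{-g_2(t;n,m,\gamma,\eta)}}{1-e^{-g_1(t;m,\gamma,\kappa^+)}},\qquad
P_-\le\frac{\Delta(n+m)\,e^{-g_2(t;n,m,\gamma,\kappa^-)}}{1-e^{-g_1(t;m,\gamma,\eta)}}.\tag{1}
$$

*Moreover, with $z=(1-\gamma)\,t\sqrt{n(1+\eta)/2}$,*

$$
P_+\le\frac{\Delta(2n)\,\tilde g(z)}{1-e^{-g_1(t;n,\gamma,\kappa^+)}},\qquad
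P_-\le\frac{\Delta(2n)\,\tilde g(z)}{1-e^{-g_1(t;n,\gamma,\eta)}}.\tag{2}
$$

### 1.2 Related work

Adding a ghost sample, permuting, and counting vectors is the method of Vapnik and Chervonenkis [2]. For indicator functions and $\eta=0$, Anthony and Shawe-Taylor [3] obtained $P_-\le4\Delta(2n)e^{-nt^2/4}$; see [4] for both tails. Catoni [5] and Leboeuf et al. [6] improve the constants for binary losses by enlarging the ghost sample.

Bringing in the ghost sample through Jensen's inequality is also an established idea [5, 7]. Panchenko [7] writes a squared normalized deviation as a supremum of affine functions and applies a hinge function, at the cost of a factor $e$. We borrow that representation. Three further devices are borrowed as well:

- Squared hinges are a familiar substitute for exponentials in tail bounds, as in Bentkus [8].
- The product expansion for negatively correlated indicators follows Panconesi and Srinivasan [9].
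- The sub-Gaussian behavior of the square root of a count goes back to Okamoto [10].

Closest to this note is the work of Portier [11], who applies Jensen's inequality to the exponential of a normalized deviation, with $m=n$. For indicators and $\eta=0$, he bounds the two tails by $\Delta(2n)e^{-nt^2/4}$ and $\frac32\Delta(2n)e^{-nt^2/4}$. His proof of the first bound is already very short. For the second, the exponential is not always convex. He therefore treats sets of zero empirical mass separately, and for real-valued classes (measured through their subgraphs) he adds a shift to the deviation.

Those bounds do not cover (1), whose exponent can approach $nt^2/2$. We know of no proof of Theorem 2 other than that of [1]. What we add is a jointly convex replacement for the exponential, which serves both tails without loss, and a matching moment bound for unequal splits.

## 2 Uniform Concentration by Convexity

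### 2.1 Overview of the argument

We deduce Theorem 2 from the following bound.

**Theorem 3.** *For all $t>0$, $\eta\ge0$ and integers $m\ge1$,*

$$
\max\{P_+,P_-\}\le\Delta(n+m)\exp\left\{-\frac{nm}{n+m}\cdot\frac{(1+\eta)t^2}{2}\right\}.
$$

Throughout, put $N=n+m$ and $h=nm/N$. For $a,b\in[0,1]$, let

$$
D(a,b)=\sqrt h\,\frac{b-a}{\sqrt b},\qquad D(a,0)=-\infty .
$$

The proof has three steps.

1. Place a convex function of $(a,b)$ between $\mathbf 1\{D\ge x\}$ and $e^{x(D-x)}$.
2. Use Jensen's inequality to replace $s(\lambda)$ by the mean of $m$ new observations.
3. Split the pooled sample at random, and sum a moment bound over at most $\Delta(N)$ vectors.

The next two subsections state the ingredients. Appendix A contains the proofs.

### 2.2 Splitting a population at random

**Proposition 1** (Random splits are sub-Gaussian). *Fix $v\in[0,1]^N$ and $k\in\{n,m\}$. Let $B$ be a uniformly random $k$-element subset of $\{1,\dots,N\}$. Let $b$ and $a$ be the averages of $v$ over $B$ and over its complement, respectively. Then, for all $x>0$,*

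$$
\mathbb E\,e^{xD(a,b)}\le e^{x^2/2}.
$$

### 2.3 Choosing the convex function

**Proposition 2** (A convex surrogate). *If $x\ge\sqrt2$, then*

$$
\Psi(a,b)=\Big(1+\tfrac x2\big(D(a,b)-x\big)\Big)_+^2
$$

*is convex on $[0,1]^2$, and $\mathbf 1\{D\ge x\}\le\Psi\le e^{x(D-x)}$.*

Since $\Psi$ is jointly convex, the population mean may occupy either argument. This is why one proof handles both tails.

## 3 Example: A Uniform Confidence Bound for the Risk

Take $S$ to be a loss, so that $s=R$ is the risk and $\hat s_n=\widehat R$ is the empirical risk. The confidence bound in [1, Corollary F.1] is defined through an implicit equation. Theorem 3 gives an explicit one.

**Corollary 1.** *Fix $m\ge1$ and $\delta\in(0,1)$, and let $\tau=\sqrt{2(\frac1n+\frac1m)\log(\Delta(n+m)/\delta)}$. With probability at least $1-\delta$, for all $\lambda\in\Lambda$,*

$$
R(\lambda)\le\widehat R(\lambda)+\tau\sqrt{\widehat R(\lambda)+\tau^2/4}+\tau^2/2 .
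$$

For instance, thresholding $K$ class scores in multi-label classification gives $\Delta(N)\le NK+1$. Take $n=4000$, $K=80$ and $\delta=0.1$, as in [1]. With $m=19n$, any threshold whose empirical false discovery rate is at most $0.156$ is certified at level $0.2$. With $m=n$, the cutoff is $0.144$.

## 4 Discussion

The parameters $\gamma$ and $\kappa^\pm$ and the denominators in Theorem 2 arise from requiring the ghost mean to fall near its expectation. Jensen's inequality needs no such event. The resulting saving outweighs what the refined Rademacher bounds contribute to (2), so we can dispense with them.

For indicators, $m=n$ and $\eta=0$, Theorem 3 also lowers the leading constants $4$ in [3] and $3/2$ in [11] to $1$.

## Appendix A: Proofs

**Proof of Theorem 1.** Some $\lambda\in\widehat\Lambda$ has $R(\lambda)>\alpha$ exactly when a true null is rejected. By the definition of family-wise error control, this has probability at most $\delta$. ∎

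**Proof of Proposition 1.** We may assume $v\neq0$. Put $p=k/N$, $q=1-p$, and

$$
Y=\frac1q\sum_{i\in B}v_i,\qquad \nu=\mathbb EY=\frac pq\sum_{i=1}^Nv_i>0 .
$$

Then $Y=Npb/q$, $Y-\nu=Np(b-a)$ and $h=Npq$. Hence $D(a,b)=(Y-\nu)/\sqrt Y$.

*Step 1: a Poisson moment bound.* Let $\ell>0$ and $w_i=e^{\ell v_i/q}-1\ge0$. Every index set $I$ satisfies $\mathbb P(I\subseteq B)=\prod_{j=0}^{|I|-1}\frac{(k-j)_+}{N-j}\le p^{|I|}$. Expanding the product therefore gives

$$
\mathbb Ee^{\ell Y}=\mathbb E\prod_{i\in B}(1+w_i)\le\prod_{i=1}^N(1+pw_i)=\prod_{i=1}^N\big(q+pe^{\ell v_i/q}\big).
$$

For $u\ge0$ we have $\log(q+pe^{u/q})\le\frac pq(e^u-1)$. Indeed, both sides vanish at $0$, the left side has derivative $\frac pq(p+qe^{-u/q})^{-1}$, and $p+qe^{-u/q}\ge e^{-u}$ by convexity. Convexity also gives $e^{\ell v_i}-1\le v_i(e^\ell-1)$. Thus

$$
\mathbb Ee^{\ell Y}\le e^{\nu(e^\ell-1)}.\tag{3}
$$

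*Step 2: linearization.* By two applications of the AM–GM inequality,

$$
x\,\frac{Y-\nu}{\sqrt Y}\le2x\big(\sqrt Y-\sqrt\nu\big)\le\ell Y+\frac{x^2}\ell-2x\sqrt\nu .
$$

Choose $\ell\in(0,2)$ so that $1/\ell=\sqrt\nu/x+1/2$. Comparing power series gives $e^\ell-1\le\ell/(1-\ell/2)=x/\sqrt\nu$. So (3) yields

$$
\log\mathbb Ee^{xD(a,b)}\le x\sqrt\nu+\Big(x\sqrt\nu+\frac{x^2}2\Big)-2x\sqrt\nu=\frac{x^2}2 .\qquad∎
$$

**Proof of Proposition 2.** The lower bound is clear, and the upper bound follows from $(1+u)_+\le e^u$. The function

$$
D(a,b)_+^2=h\sup_{r\ge0}\big\{2r(b-a)-r^2b\big\}
$$

is a supremum of affine functions, so it is convex. Since $c=x-2/x\ge0$, we have $\Psi=\frac{x^2}4\phi(D_+^2)$ with $\phi(w)=(\sqrt w-c)_+^2$. The derivative $\phi'(w)=(1-c/\sqrt w)_+$ is nonnegative and nondecreasing. Hence $\Psi$ is convex. ∎

**Proof of Theorem 3.** Let $x=t\sqrt{h(1+\eta)}$. Since $b+\eta\ge(1+\eta)b$ for $b\in[0,1]$,

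$$
P_-\le\mathbb P\Big(\sup_\lambda D(\hat s_n,s)\ge x\Big),\qquad P_+\le\mathbb P\Big(\sup_\lambda D(s,\hat s_n)\ge x\Big),
$$

where we suppress the argument $\lambda$. We must bound each probability by $\Delta(N)e^{-x^2/2}$.

*The main case: $x\ge\sqrt2$.* Let $\hat s'=\frac1m\sum_{i=n+1}^NS(\lambda;Z_i)$, which has mean $s$ and is independent of $Z_1,\dots,Z_n$. Note that $\Psi$ is a continuous nondecreasing function of $D$, equal to $1$ at $D=x$. Markov's inequality, Jensen's inequality given $Z_1,\dots,Z_n$, and Proposition 2 yield

$$
\mathbb P\Big(\sup_\lambda D(\hat s_n,s)\ge x\Big)
\le\mathbb E\sup_\lambda\Psi(\hat s_n,s)
\le\mathbb E\sup_\lambda\Psi(\hat s_n,\hat s')
\le e^{-x^2}\,\mathbb E\sup_\lambda e^{xD(\hat s_n,\hat s')}.
$$

By exchangeability, the last expectation is unchanged if $\hat s'$ averages over an independent, uniformly random $m$-element subset of $\{1,\dots,N\}$ and $\hat s_n$ averages over its complement. Given $Z_1,\dots,Z_N$, the supremum ranges over at most $\Delta(N)$ vectors. Bounding it by a sum and applying Proposition 1 shows that the expectation is at most $\Delta(N)e^{x^2/2}$.

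This proves the bound for $P_-$. For $P_+$, exchange the two arguments of $D$ and $\Psi$, and use Proposition 1 with $k=n$.

*The remaining case: $x<\sqrt2$.* If $\Delta(N)\ge3$, the claimed bound exceeds $3/e>1$. Otherwise the class contains at most $\Delta(N)$ distinct functions, because one point separates any two functions, two points separate any three, and $N\ge2$. By a union bound, it suffices to treat one function.

If $s=0$, both events are null. If $s>0$, then, since $h\le n$, each event forces a one-sided deviation of $\hat s_n$ from $s$ of at least $x\sqrt{s/n}$. Also, $\operatorname{Var}\hat s_n\le s/n$. Cantelli's inequality states that $\mathbb P(W-\mathbb EW\ge r)\le\operatorname{Var}W/(\operatorname{Var}W+r^2)$ for $r>0$. So each event has probability at most $1/(1+x^2)$. This is at most $e^{-x^2/2}$, because $e^u\le1+2u$ on $[0,1]$. ∎

**Proof of Theorem 2.** It remains only to compare the printed bounds with Theorem 3.

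*The bounds (1).* For every $\kappa\ge0$ we have $g_2\le ht^2/2$, and the denominators lie in $[0,1]$. So (1) follows at once.

*The bounds (2).* Take $m=n$, so that $x=t\sqrt{n(1+\eta)/2}$. Put $y=\gamma x$, so that $x=y+z$. Let $d=1-e^{-g_1(t;n,\gamma,\kappa)}$, where $\kappa\in\{\eta,\kappa^+\}$. By Theorem 3, it suffices to show that

$$
d\,e^{-x^2/2}\le\frac{6\,e^{-z^2/2}}{9+2z^2}\le\tilde g(z).\tag{4}
$$

For the right inequality, let $\varphi$ be the standard normal density. For $u\geq 0$, the derivative of $-\varphi(u)/(1+u)$ is $\varphi(u)\frac{1+u+u^2}{(1+u)^2}\le\varphi(u)$. Integrating over $[z,\infty)$ gives

$$
\bar\Phi(z)\ge\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(1+z)}\ge\frac{2\,e^{-z^2/2}}{9+2z^2}.
$$

The second step uses $2\sqrt{2\pi}<5.2$ and $9+2z^2-5.2(1+z)=2(z-1.3)^2+0.42>0$. Since $c_1\ge3$ and $c_2\ge4$, each of the three terms defining $\tilde g(z)$ is at least the middle term of (4).

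For the left inequality, we may assume $t\le(1+\eta)^{-1/2}$, since otherwise $P_+=P_-=0$. The quantity $\kappa^+$ increases with $t$ and equals $1+\eta$ at that endpoint. Thus $\kappa\le1+\eta$, and

$$
(\sqrt{1+\kappa}-\sqrt\kappa)^{-2}=(\sqrt{1+\kappa}+\sqrt\kappa)^2\le2+4\kappa\le6(1+\eta).
$$

As $nt^2\gamma^2=2y^2/(1+\eta)$, it follows that

$$
1-d\ge\min\Big\{e^{-y^2},\ \frac1{12y^2}\Big\}\ge\max\Big\{1-3y^2,\ \frac{1-y^2}3\Big\},
$$

where the last step uses $e^{-y^2}\ge(1-y^2)_+$ and AM–GM. Hence $d\le3y^2$ and $d\le(2+y^2)/3$. Since $1+w^2\le e^w$ for $w\ge0$,

$$
d\cdot\frac{9+2z^2}6=\frac{3d}2+\frac{z^2d}3\le1+\frac{y^2}2+y^2z^2\le e^{y^2/2}\,e^{yz}=e^{(x^2-z^2)/2}.
$$

This is the left inequality in (4). ∎

**Proof of Corollary 1.** Apply Theorem 3 with $\eta=0$ and $t=\tau$. With probability at least $1-\delta$, every $\lambda$ satisfies $R-\tau\sqrt R\le\widehat R$, and hence $\sqrt R\le\tau/2+\sqrt{\widehat R+\tau^2/4}$. Squaring gives the claim. ∎
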